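# Algebra-Independent Lower Bounds for Active Learning of Symbolic Mealy Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\Lambda^*_M$ algorithm of Irie, Waga and Suenaga learns a symbolic Mealy automaton with $n$ states and $k$ essential input characters using at most $n+k$ equivalence queries, provided that counterexamples consist of essential characters. Their lower bound concerns one algorithm over one Boolean algebra, and they ask for a bound that does not depend on the algebra. We give one. Over every Boolean algebra with an infinite domain, and for every partitioning function, every deterministic learner limited to $M$ output queries needs at least $n+k-6\lceil (n+\sqrt M)/k\rceil$ equivalence queries on some target with $2k$ output characters. For $k\ge n/2$ and $M=O(nk^2)$, which covers $\Lambda^*_M$ with shortest counterexamples, this is $n+k-O(\sqrt n)$.

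We also determine how far such bounds extend, for one-state targets with one essential character per guard and distinct outputs. (i) If the learner may be randomized and the oracle chooses one-letter essential counterexamples helpfully, the best bound valid over all infinite domains is $\lfloor k/2\rfloor$ counterexamples. (ii) Over a domain of $N$ characters, with $M\ge 8k^4$, the best partitioning function and deterministic learner need $k-\Theta(\lceil k/\Delta\rceil)$ counterexamples, where $\Delta=\max(1,\log^*N-\log^*M)$.

## 1 Introduction

In *active automata learning* [3], a learner identifies an unknown automaton by asking for its outputs on chosen words and by proposing hypotheses. Each wrong hypothesis is answered with a counterexample. These *equivalence queries* are usually the expensive ones, so one wants to know how many are unavoidable.

*Symbolic automata* label their transitions with predicates from a Boolean algebra, which allows infinite input alphabets. Drews and D'Antoni [9] learn them using a *partitioning function*, which generalizes finitely many characters to predicates. Irie, Waga and Suenaga [14] extended this approach to symbolic Mealy automata (s-MAs). Their algorithm $\Lambda^*_M$ shares one finite set of *essential input characters* among all states. With $n$ states and $k$ essential characters, it asks at most $n+k$ equivalence queries, provided that the oracle uses only essential characters.

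They also prove a lower bound of $n/2+k$. It applies to $\Lambda^*_M$ itself, over the interval algebra, with one particular partitioning function. It therefore leaves room for improvement by changing the learner, the algebra or the partitioning function. They pose an algebra-independent lower bound as an open problem.

The usual adversary does not solve this problem. Over intervals, it places each new essential character beyond everything queried so far, which leaves its earlier answers intact. Under an arbitrary partitioning function, one new character can change the guards everywhere. The guards can even encode information about the essential characters in places where output queries will find it.

**Contribution: lower bounds for every partitioning function.** We fix the essential characters before learning starts, choosing them by Ramsey's theorem. Whatever answers the learner receives, its hypothesis gives the same output to any two neighbouring essential characters that it has not been shown. The oracle can then spend one counterexample on each character but one. This cost adds to the cost of discovering states.

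The argument needs an infinite domain, or one of tower size. We show that for the targets considered here this requirement is inherent. On smaller domains, a suitable partitioning function lets the learner avoid a fraction of order $1/\log^*N$ of the counterexamples.

Our results are the following.

- Over every infinite domain, for $k\ge n/2$, the bound $n+k$ is optimal up to $O(\sqrt n)$ among deterministic learners with $O(nk^2)$ output queries (Theorem 5 and Corollary 6).
- For one-state targets and a fixed budget of output queries, $\lfloor k/2\rfloor$ one-letter essential counterexamples are needed over every infinite domain, even with randomization and a helpful oracle. This is attained (Theorem 8).
- For one-state targets with one essential character per guard and distinct outputs, and for budgets $M\ge8k^4$, we determine up to a constant factor how many counterexamples a deterministic learner can save over a finite domain (Theorem 10).

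### 1.1 Related Work

Table 1 compares lower bounds for learning symbolic automata. The bound of Fisman, Frenkel and Zilles [11] applies to all learners, but to a single algebra. Huang and Peleska [13] construct finite representative input sets when the possible guards are known in advance, which is not the case here.

*Table 1. Lower bounds for active learning of symbolic automata.*

| | Learners | Algebras | Counterexamples | Bound |
|---|---|---|---|---|
| Corollary 6 | deterministic, $O(nk^2)$ output queries | all with infinite domain | shortest over the essential characters | $n+k-O(\sqrt n)$ equivalence queries, for $k\ge n/2$ |
| [14] | $\Lambda^*_M$ | intervals | lexicographically least | $n/2+k$ equivalence queries, for even $n\ge4$ and $k\ge n/2$ |
| [11] | all | propositional | adversarial | total queries exponential in the number of propositions |

General lower bounds based on the VC dimension count both kinds of query together [17]. The Littlestone-dimension bounds of Braverman et al. [6] concern learners without output queries. Neither forces equivalence queries when output queries are plentiful.

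For finite alphabets, lower bounds and trade-offs between the two kinds of query appear in [2, 4, 15]. The part of Theorem 5 that counts states uses a hidden-word adversary of the kind found there, and we claim no novelty for that device. The new points are the term $k$ and the fact that the two costs add for every partitioning function.

Using Ramsey's theorem to make an algorithm depend only on the order of its inputs goes back to Yao [19] and to Moran, Snir and Manber [18]. Alon et al. [1] use it in learning theory. The iterated logarithm in Theorem 10 arises as in the bounds of Cole and Vishkin [8] and Linial [16] for distributed colouring. Our upper bound recurses on lengths of common binary prefixes, as does the interior-point algorithm of Bun et al. [7]. The stability required of partitioning functions parallels that of stable sample compression [5].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and take logarithms to base 2. Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(i+1)=2^{\mathrm{tw}(i)}$, and let $\log^*x$ be the least $i$ with $\mathrm{tw}(i)\ge x$. Throughout, $k\ge2$, and the output alphabet is $\Gamma=[k]\times\{0,1\}$.

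### 2.1 Symbolic Mealy Automata and Partitioning Functions

We identify the predicates of a Boolean algebra with the subsets of its domain $\mathfrak D$ that they denote. An *s-MA* $T$ has finitely many states, one of them initial. At each state, finitely many predicates called *guards* partition $\mathfrak D$, and each guard has a successor state and an output in $\Gamma$. For $w\in\mathfrak D^+$, we write $T(w)$ for the last output produced on $w$.

A *sample* is a map from a nonempty finite subset of $\mathfrak D$ to a set of labels.

**Definition 1 (Partitioning Function).** A *partitioning function* $P$ maps each sample $\lambda$ to a labelling $P(\lambda)$ of $\mathfrak D$ by the labels occurring in $\lambda$. The fibres of $P(\lambda)$, called *blocks*, are predicates, and $P$ commutes with renaming labels. Moreover:

1. $\lambda\subseteq P(\lambda)$;
2. (*stability*) if a sample $\lambda'$ satisfies $\lambda\subseteq\lambda'\subseteq P(\lambda)$, then $P(\lambda')=P(\lambda)$.

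This is the definition of [14], with labels in place of positions in a list. Our lower bounds only use that $P$ turns $k$ singletons into $k$ blocks containing them, so they also hold for the list formulation.

### 2.2 Essential Characters and the $\Lambda^*_M$ Algorithm

In [14], a *generator* supplies, for each state, characters from which $P$ recovers the guards of that state. Their union over all states is the set $\Sigma_E^{\mathit{final}}$ of essential characters. An oracle *follows* a set $A$ if all its counterexamples lie in $A^+$.

Suppose that the oracle follows $\Sigma_E^{\mathit{final}}$, that this set has size $k$, and that counterexamples have length at most $m$. The query complexity theorem of [14] states that $\Lambda^*_M$ then asks at most $n+k$ equivalence queries and at most

$$(k+m+1)n^2+(2m+k+1)kn+mk^2 \tag{1}$$

output queries. We need only a simple class of targets.

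**Definition 2 (Plain Target).** Let $A=\{a_1,\dots,a_k\}\subseteq\mathfrak D$. An s-MA is *plain with essential set $A$* if, at every state, its guards are the $k$ blocks of $P(a_i\mapsto i)$ and have pairwise distinct outputs.

A generator that supplies these $k$ singletons and nothing else gives $\Sigma_E^{\mathit{final}}=A$. No smaller set would do, because each guard needs a character. The automata in the lower bound of [14] are plain, up to the names of their outputs.

### 2.3 Learners

**Definition 3 (Learner with a Budget).** A *deterministic learner with budget $M$* maps each sequence of answers to its next query, and never asks more than $M$ output queries. An output query on $w\in\mathfrak D^+$ is answered by $T(w)$, where $T$ is the target. An equivalence query submits any s-MA and is answered by "true" or by a counterexample. The learner finishes when it receives "true". A *randomized learner* is a distribution over deterministic learners.

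A learner may know the algebra, $P$, $n$ and $k$, and it need not be computable. Its budget may be any function of $n$ and $k$, but may not grow with the particular characters it sees. The number of equivalence queries is the number of counterexamples plus one.

A wrong hypothesis might be correct on all of $A^+$, leaving a following oracle without an answer. Our lower bounds count only counterexamples in $A^+$, so they hold however this case is treated. The learners that we construct never submit such a hypothesis.

## 3 Lower Bounds over Infinite Domains

We state the results and explain the ideas here. Complete proofs are in Appendix A.

### 3.1 Deterministic Learners

The main lemma does not mention the partitioning function.

**Lemma 4 (Forcing).** *There is an absolute constant $c_1$ with the following property. Let $2\le j\le k$, and suppose that $\mathfrak D$ is infinite or that $\log^*|\mathfrak D|\ge j+\log^*(M+k)+c_1$. For every deterministic learner with budget $M$, there is a set $A$ of $k$ characters such that the following holds. Whenever the target has distinct outputs on the one-letter words in $A$, an oracle can answer the first $k-\lceil k/j\rceil$ equivalence queries with one-letter counterexamples from $A$. To choose them, it needs to know only these $k$ outputs.*

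Consider $j=k=4$. We choose $a_1<a_2<a_3<a_4$ so that no hypothesis separates two neighbours unless one of them has been returned. The first hypothesis is constant on $A$, so it errs on $a_1$ or $a_4$. Suppose that the oracle returns $a_4$. The next hypothesis is constant on $a_1,a_2,a_3$, so it errs on $a_1$ or $a_3$, and so on. Returning an end keeps the remaining characters consecutive.

**Theorem 5 (Lower Bound).** *Let $P$ be any partitioning function over any Boolean algebra with an infinite domain, and let $n\ge1$. For every deterministic learner with budget $M$, there is a plain target with at most $n$ states and an essential set $A$ of size $k$, on which an oracle following $A$ forces at least*

$$k+\max\left(0,\ n-6\left\lceil\frac{n+\sqrt M}{k}\right\rceil\right)$$

*equivalence queries. Each counterexample used is a shortest one in $A^+$.*

*Proof (Sketch).* Lemma 4 yields $k-1$ counterexamples that say nothing about the states. The oracle then hides words that cost one state each. All states use the same guards, so $P$ reveals nothing about the hidden words. ∎

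For $n=1$, the bound is $k$ whatever the budget. This is attained over the interval algebra with the partitioning function of [14]: after querying the character $0$, a learner needs only the left endpoints of the other $k-1$ guards.

**Corollary 6.** *In the setting of Theorem 5, if $k\ge n/2$ and $M=O(nk^2)$, then $n+k-O(\sqrt n)$ equivalence queries are necessary.* ∎

The hypotheses of $\Lambda^*_M$ have at most $n$ states, so shortest counterexamples have length $m<2n$. For $k\ge n/2$, the bound (1) is then $O(nk^2)$. Thus no change of deterministic learner, infinite algebra or partitioning function improves the worst-case bound $n+k$ by more than $O(\sqrt n)$ within the same output-query bound.

### 3.2 Randomized Learners and Helpful Oracles

Theorem 5 chooses among the essential counterexamples adversarially. Exactly half of the term $k$ survives if that choice is made helpfully. The upper bound uses the following function, which we need again in Section 4.

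**Definition 7 (Alternating Partitioning Function).** Let the domain be $\mathbb N$ or an initial segment of it. If all labels in the sample $\lambda$ are equal, then $P_{\mathrm{alt}}(\lambda)$ is constant. Otherwise, let $y$ be the label of the least sample character, and let $p$ be the least sample character with another label. Characters below $p$ get label $y$, and $p$ keeps its label. Characters above $p$ are labelled recursively from the part of the sample above $p$. If that part is empty, they get the label of $p$.

For example, distinct labels on $2,5,9,14,20$ give the blocks $[0,5)$, $\{5\}$, $[6,14)$, $\{14\}$ and $[15,\infty)$. They depend only on every second character.

**Theorem 8 (Helpful Oracles).**

1. *Let $P$ be any partitioning function over an infinite domain, and let $\varepsilon>0$. For every randomized learner with budget $M$, there is a one-state plain target with an essential set $A$ of size $k$ such that the following holds. Against every oracle whose counterexamples are single characters of $A$, the learner finishes with fewer than $\lfloor k/2\rfloor$ counterexamples with probability at most $\varepsilon$.*
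2. *For $P_{\mathrm{alt}}$ over $\mathbb N$, a deterministic learner with budget $k+1$ learns every one-state plain target with $k$ essential characters from $\lfloor k/2\rfloor$ counterexamples, if the oracle returns the least misclassified character. All these counterexamples are essential characters.*

Part 1 needs a restriction on length, since a helpful oracle could otherwise list all of $A$ in one word.

## 4 Lower Bounds over Finite Domains

We now ask how strong a lower bound can be if it must hold for every partitioning function on $N$ characters.

**Definition 9.** For $N\ge k$, let $\mathrm{cex}(N,k,M)$ be the least $c$ for which there are a partitioning function on an $N$-element domain and a deterministic learner with budget $M$ satisfying the following. For every one-state plain target with an essential set $A$ of size $k$, each wrong hypothesis has a counterexample in $A^+$, and the learner finishes after at most $c$ counterexamples against every oracle following $A$.

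**Theorem 10 (Finite Domains).** *Let $N\ge k$, $M\ge8k^4$ and $\Delta=\max(1,\log^*N-\log^*M)$. Then*

$$\mathrm{cex}(N,k,M)=k-\Theta(\lceil k/\Delta\rceil).$$

*More precisely, $\mathrm{cex}(N,k,M)\le k-\lceil k/(136\Delta)\rceil$. For an absolute constant $c_2$, we also have $\mathrm{cex}(N,k,M)\ge k-\lceil k/(\Delta-c_2)\rceil$ whenever $\Delta>c_2$.*

*Proof (Sketch).* The lower bound is Lemma 4. For the upper bound, we extend $P_{\mathrm{alt}}$ by a few characters whose outputs give hints about the guards. A hypothesis that is correct on a whole guard prevents the oracle from returning its essential character. By protecting one end of a run of guards, the learner forces a counterexample elsewhere in the run. The hints tell it which end to protect. Every five counterexamples then reduce the range of the remaining search to its logarithm. After $O(\Delta)$ counterexamples the run splits in two, and one more guard can be protected permanently. ∎

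Thus $k-1$ counterexamples are forced for every partitioning function once $\Delta\ge k+c_2$, but not while $136\Delta<k$. The domain size required is a tower of height $\Theta(k)$ above $M$.

The point at which any counterexamples become necessary is much lower.

**Proposition 11 (Threshold).** *There is an absolute constant $c_3$ such that, for all $N\ge k$:*

1. *if $M\ge c_3k(k+\log\log N)$, then $\mathrm{cex}(N,k,M)=0$;*
2. *if $\log\log N\ge c_3(M+k)\log k$, then $\mathrm{cex}(N,k,M)\ge\lfloor k/2\rfloor$.*

The partitioning functions in this section are built to show the limits of algebra-independent bounds. We do not propose them for practical use, and particular partitioning functions may admit stronger lower bounds.

## 5 Conclusions and Future Work

We gave the algebra-independent lower bound asked for in [14]. Over infinite domains and for $k\ge n/2$, it shows that $n+k$ equivalence queries are optimal up to $O(\sqrt n)$ for deterministic learners with $O(nk^2)$ output queries. For one-state plain targets over finite domains, the best such bound is governed by the iterated logarithm of the domain size.

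Three questions remain open. For randomized learners against the worst following oracle, our one-state bounds leave a gap between $\lfloor k/2\rfloor$ and $k-1$ counterexamples. Over finite domains, targets with several essential characters per guard may force more counterexamples than plain ones. Finally, our targets use $\Theta(k)$ output characters, as do those of [14], and we have not determined the optimal bound for a fixed output alphabet.

## A Omitted Proofs

### A.1 Proof of Lemma 4

We use the following consequence of the Erdős–Rado bound [10]. Let $j,C\ge2$, and colour the $j$-subsets of a set with $C$ colours. If the size of the set is at least the exponential tower of $j$ copies of $C^j$, then some $(j+1)$-subset has all its $j$-subsets of one colour.

A tower of $j$ copies of $B\ge4$ has $\log^*$ at most $j+\log^*B$. Indeed, let $y_1=B$, $y_{i+1}=B^{y_i}$ and $u_i=2y_i\log B$. Then $u_1\le2^B$ and $u_{i+1}\le2^{u_i}$.

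**Lemma 12.** *There is an absolute constant $c_0$ with the following property. Let $j,C\ge2$, and let $X$ be a linearly ordered set that is infinite or satisfies $\log^*|X|\ge j+\log^*(C+j)+c_0$. Suppose that each $J\subseteq X$ with $|J|\le j-2$ is assigned a map $\chi_J\colon X\to[C]$. Then there are $x_1<\dots<x_j$ in $X$ such that*

$$\chi_J(x_i)=\chi_J(x_{i+1})\quad\text{for all } i<j \text{ and all } J\subseteq\{x_1,\dots,x_j\}\setminus\{x_i,x_{i+1}\}.$$

*Proof.* Colour each set $y_1<\dots<y_j$ by a table. For $I\subseteq[j]$ with $|I|\le j-2$ and for $i\in[j]$, its $(I,i)$ entry is $\chi_{\{y_l:\,l\in I\}}(y_i)$. There are at most $C^{j2^j}$ tables. For a suitable $c_0$, we therefore obtain $x_1<\dots<x_{j+1}$ whose $j$-subsets all have the same table.

Let $I$ avoid $i$ and $i+1$. Compare the subset omitting $x_i$ with the subset omitting $x_{i+2}$. They have the same elements at all positions in $I$. The element $x_{i+1}$ has position $i$ in the first and position $i+1$ in the second. Hence the entries $(I,i)$ and $(I,i+1)$ of the common table are equal. Reading these entries for $\{x_1,\dots,x_j\}$ proves the claim. ∎

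For $J\subseteq\mathfrak D$ with $|J|\le k$, a *history over $J$* is a sequence of at most $M+k$ answers, each of which is an output or a one-letter counterexample from $J$. The number of such histories is at most

$$\ell=(3k+1)^{M+k}.$$

*Proof (of Lemma 4).* Let $\mathcal H(J)$ be the set of hypotheses that the learner submits directly after some history over $J$. Define $\chi_J(y)=(H(y))_{H\in\mathcal H(J)}$. This map takes at most $C=(2k)^\ell$ values, and $\log^*(C+j)\le\log^*(M+k)+O(1)$.

Order $\mathfrak D$ linearly. We choose $A$ as a union of $\lceil k/j\rceil$ disjoint groups, all of size $j$ except possibly the last. Let $E$ be the union of the groups chosen so far. Choose the next group by applying Lemma 12 to $X=\mathfrak D\setminus E$ and the maps $J\mapsto\chi_{E\cup J}$. A last group of size one is chosen arbitrarily. For large enough $c_1$, the size condition holds at every step.

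The oracle treats the groups in order. It maintains that the characters of the current group not yet returned form a consecutive run $x_i,\dots,x_{i'}$.

Suppose that $i<i'$ and that the learner submits $H$. Let $J$ be the set of returned characters of this group. The history is over $E\cup J$, so $H\in\mathcal H(E\cup J)$. Each neighbouring pair in the run avoids $J$, so $H(x_i)=\dots=H(x_{i'})$. The target distinguishes $x_i$ from $x_{i'}$, so one of them is a counterexample. Returning it preserves the invariant.

When $i=i'$, the oracle moves to the next group. Each group yields one counterexample fewer than its size, for a total of $k-\lceil k/j\rceil$. ∎

### A.2 Proof of Theorem 5

Take $A=\{a_1,\dots,a_k\}$ from Lemma 4 with $j=k$. Let $\pi=P(a_i\mapsto i)\colon\mathfrak D\to[k]$, and extend $\pi$ letterwise to words.

**The targets.** For a finite set $L\subseteq[k]^+$, define an s-MA $T_L$ as follows. Its states are the sets $\{v\in[k]^+: wv\in L\}$ for $w\in[k]^*$, and its initial state is $L$. At state $S$, the guard $\pi^{-1}(i)$ leads to $\{v\in[k]^+: iv\in S\}$. It outputs $(i,1)$ if $i\in S$, and $(i,0)$ otherwise. Thus $T_L$ is plain with essential set $A$, and the second component of $T_L(w)$ indicates whether $\pi(w)\in L$. The automaton $T_\emptyset$ has one state.

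Let $r=\lceil(n+\sqrt M)/k\rceil$ and $d=\lceil\log_kr\rceil$. Let $U$ consist of the lexicographically first $r$ words of $[k]^d$, and let $V$ consist of their reversals. The number of prefixes of words in $U$ is

$$\sum_{i=0}^d\lceil r/k^i\rceil\le2r+d+1\le3r.$$

The words in $V$ have equally many suffixes.

A *cell* is a pair $(u,a)\in U\times[k]$. Its *candidates* are the $kr$ words $uabv$ with $b\in[k]$ and $v\in V$. There are $kr$ cells, their candidate sets are disjoint, and all candidates have length $2d+2$.

Let $L$ consist of candidates, at most one from each cell. At most $3r$ states of $T_L$ are reached by prefixes of words in $U$. At most $|L|$ nonempty states are reached by words $ua$. Every other state is empty, or is the singleton of a nonempty suffix of a word in $V$. Hence $T_L$ has at most $6r+|L|$ states.

**The oracle.** The oracle maintains a set $L$, initially empty. It answers an output query $w$ by $T_L(w)$ and *freezes* $\pi(w)$. It will never add a frozen word to $L$.

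All targets under consideration output $(i,0)$ on $a_i$. The oracle can therefore answer the first $k-1$ equivalence queries by Lemma 4. It answers each of the next $\max(0,n-6r)$ equivalence queries as follows.

If the hypothesis errs on a word of $A^+$ shorter than $2d+2$, the oracle returns a shortest such word. The correct output on that word does not depend on $L$.

Otherwise, it chooses a cell that it has not chosen before and that has an unfrozen candidate $w$. Such a cell exists: fewer than $n$ cells have been chosen, at most $M/(kr)\le\sqrt M$ cells are entirely frozen, and there are $kr\ge n+\sqrt M$ cells. Let $w'\in A^+$ satisfy $\pi(w')=w$. The oracle adds $w$ to $L$ if and only if the hypothesis has second component $0$ on $w'$. In either case $w'$ is a shortest counterexample in $A^+$, and the oracle returns it.

No cell is chosen twice and no frozen word is added, so every answer is correct for the final $T_L$. This target has at most $n$ states. The learner has received $k-1+\max(0,n-6r)$ counterexamples and needs one more equivalence query. ∎

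### A.3 Proof of Theorem 8

We first record the properties of $P_{\mathrm{alt}}$.

**Lemma 13.** *$P_{\mathrm{alt}}$ is a partitioning function. If $x_1<\dots<x_s$ have distinct labels, then its blocks are intervals $B_1<\dots<B_s$ with $x_i\in B_i$. For even $i$ we have $x_i=\min B_i$, and for even $i<s$ we have $B_i=\{x_i\}$.*

*Proof.* Everything except stability is immediate from Definition 7. We prove stability by induction on the size of the sample. It is clear if all labels are equal. Otherwise, correctly labelled characters added below $p$ have label $y$, so they change neither $y$ nor $p$. If the sample has characters above $p$, the induction hypothesis applies there. If not, all added characters above $p$ have the label of $p$, and the recursion returns that constant. ∎

*Proof (of Theorem 8, part 1).* For a history $\tau$, let $H_\tau\colon\mathfrak D\to\Gamma$ be the behaviour on one-letter words of the hypothesis submitted directly after $\tau$, if there is one. It is a random variable depending only on the learner's coins. Let $\mathcal H(J)$ consist of all functions $H$ such that $\Pr[H_\tau=H]\ge\varepsilon/\ell$ for some history $\tau$ over $J$. Then $|\mathcal H(J)|\le\ell^2/\varepsilon$.

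Apply Lemma 12 with $j=k$ and $\chi_J(y)=(H(y))_{H\in\mathcal H(J)}$. This gives $A=\{x_1<\dots<x_k\}$. Let $T$ be a one-state plain target with essential set $A$, viewed as a function on $\mathfrak D$.

Let $\tau$ be a history over $A$ with fewer than $\lfloor k/2\rfloor$ counterexamples, and let $J$ be the set of these counterexamples. Some pair $\{x_{2i-1},x_{2i}\}$ avoids $J$. Every member of $\mathcal H(J)$ is constant on this pair, whereas $T$ is not. Hence $\Pr[H_\tau=T]<\varepsilon/\ell$.

Whatever the oracle does, finishing with fewer than $\lfloor k/2\rfloor$ counterexamples requires $H_\tau=T$ for one of these at most $\ell$ histories. The union bound completes the proof. ∎

*Proof (of Theorem 8, part 2).* The learner queries $0$ and proposes that output everywhere. After a counterexample $p$, it queries $p$ and $p+1$. It corrects the hypothesis at $p$ and uses the output of $p+1$ for all characters above $p$. By Lemma 13, the counterexamples are $x_2,x_4,\dots$, and the hypothesis is correct after the last of them. This takes $1+2\lfloor k/2\rfloor\le k+1$ output queries. ∎

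### A.4 Proof of Theorem 10

For the lower bound, note that $\log^*(M+k)\le\log^*M+1$. Take $c_2=c_1+1$, with $c_1$ an integer, and $j=\min(k,\Delta-c_2)$. The case $j=1$ is trivial, and otherwise Lemma 4 applies.

For the upper bound, we may assume $N>M$, since otherwise the learner can query every character. We use the algebra of all subsets of the domain.

#### Hints

A partitioning function can disclose information without losing stability.

**Lemma 14.** *Let $P_0$ be a partitioning function on a finite set $D$. Assign to each partition $\rho$ of $D$ some characters $\mathrm{hint}_1(\rho),\dots,\mathrm{hint}_b(\rho)\in D$. There is a partitioning function $P$ on $D\sqcup([b]\times[k+2])$ such that the following holds for every one-state plain target $T$ with an essential set $A$ of size $k$.*

1. *On $D$, the target equals $P_0(T|_{A\cap D})$, or is constant if $A\cap D=\emptyset$.*
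2. *The outputs on the $b(k+2)$ new characters determine $T(\mathrm{hint}_i(\rho))$ for every $i$, where $\rho$ is the partition of $D$ by outputs.*

*Proof.* Order the enlarged domain linearly. For a sample $\lambda$, let $c=P_0(\lambda|_D)$ if the sample meets $D$. Otherwise, let $c$ be constant on $D$, with the label of the least sample character. Let $\rho$ be the partition into fibres of $c$. Define $P(\lambda)$ to equal $c$ on $D$, to equal $\lambda$ on sampled new characters, and to equal $c(\mathrm{hint}_i(\rho))$ on each unsampled character of $\{i\}\times[k+2]$.

For stability, it suffices to show that adding correctly labelled characters leaves $c$ unchanged. If the sample meets $D$, this is the stability of $P_0$. Otherwise, every added character has the constant label of $c$, so either rule produces the same constant again.

Part 1 holds by construction. For part 2, at least two characters of $\{i\}\times[k+2]$ lie outside $A$, and the characters of $A$ have distinct outputs. So $T(\mathrm{hint}_i(\rho))$ is the only output occurring more than once in that row. ∎

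We apply Lemma 14 with $P_0=P_{\mathrm{alt}}$, $b=k+k^3$ and $D=\{0,\dots,N-b(k+2)-1\}$. This set is nonempty because $N>8k^4$. The learner first queries all new characters, and all its hypotheses are correct on them.

Let $B_1<\dots<B_s$ be the target's blocks in $D$. For $i\le k$, let the $i$th hint lie in $B_{\min(i,s)}$. The learner thus knows $s$ and the output of each $B_i$, and one output query tells it the block number of any character of $D$. If $s=1$, it is done. Otherwise, $A\cap D=\{x_1<\dots<x_s\}$ is as in Lemma 13. The remaining hints are specified in the proof of Lemma 16.

#### Segments and hypotheses

All hypotheses have one state, so we replace each counterexample by its last character. The learner keeps a set of *known* characters of $D$, initially empty. Each counterexample becomes known, and the learner queries its block number.

The learner also keeps a family of *segments*, recorded by block numbers. A segment is a nonempty run $B_i,B_{i+2},\dots,B_{i'}$ of odd-numbered blocks. Its *hull* is the smallest interval containing these blocks. No hull contains a known character, and any two segments are separated by a known character. One block of each segment is *protected*. Initially, one segment contains all odd-numbered blocks.

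The hypothesis is correct on known characters. Consider a *gap*, that is, a maximal interval of unknown characters. Let $i\le i'$ be the block numbers of the known characters bounding it, taking $i=1$ or $i'=s$ at an end of $D$. Throughout the gap, the hypothesis uses the output of:

- the protected block, if the gap contains a segment;
- otherwise, a block with an odd number in $[i,i']$, if there is one;
- otherwise, $B_s$.

In particular, the hypothesis is correct on every protected block.

**Lemma 15.** *If $x_e$ is unknown for some even $e$, then $x_e$ is a counterexample. Otherwise, the hypothesis is correct.*

*Proof.* Suppose that $x_e$ is unknown. Since $x_e=\min B_e$, its gap has $i<e\le i'$. So the hypothesis uses the output of an odd-numbered block there and errs on $x_e$.

Now suppose that all $x_e$ with even $e$ are known. By Lemma 13, each gap lies in one block $B_l$, where $l$ is odd or $l=s$. If $l$ is odd, then $l\in[i,i']\subseteq[l-1,l+1]$, so the output of $B_l$ is used. If $l=s$ is even, then $i=i'=s$, and the output of $B_s$ is used. ∎

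Every counterexample is a previously unknown $x_i$. Hence a following oracle always has an answer, and the learner finishes.

A character is *interior* to a segment if it lies in the hull but in neither end block. When the learner finds one, it makes the character known and *splits* the segment. The blocks strictly on either side of the character form two new segments. At most one block is lost in the split.

The learner searches for interior characters with two operations.

- To *pull right*, it protects the leftmost block of the segment until a counterexample falls in the hull. Either that character is interior, or it lies in the rightmost block. In the latter case, the block is dropped from the segment, and the pull returns the character. *Pulling left* is symmetric.
- To *probe* a character, it queries its block number. If the character is interior, the segment splits. Otherwise, the character is not added to the known set.

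Different segments run their operations concurrently, sharing the equivalence queries.

#### Splitting a segment

Let $R=\Delta+2$ and $g=5R+1$. A segment is *long* if it has at least $2g+3$ blocks when created, and *short* otherwise. A short segment is immediately reduced to one block, which stays protected until the end.

**Lemma 16.** *With suitable hints, the learner splits each long segment using at most $R+2\log M$ probes. It loses at most $2g+2$ blocks of the segment in doing so.*

*Proof.* Let the segment be $G_1<\dots<G_r$, and let $K$ be the hull of $G_{g+1},\dots,G_{r-g}$. We describe the procedure assuming that no split has yet occurred.

A *dyadic interval* is a set $[a2^e,(a+1)2^e)$ with $a,e\in\mathbb N$. Let $2^{h(u,v)}$ be the size of the smallest dyadic interval containing $u$ and $v$. If $v$ lies between $u$ and $w$, then

$$h(u,w)=\max(h(u,v),h(v,w)). \tag{2}$$

The procedure has at most $R$ rounds. Each round either splits the segment or drops five blocks at one end. At the start of a round, the segment is $G_\alpha,\dots,G_\beta$, with at least $g-5(R-1)=6$ blocks on each side of $K$. The learner holds a map $f\colon D\to\mathbb N$ satisfying two invariants:

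- **(I1)** $f$ is weakly monotone on $D$ and is not constant on $K$.
- **(I2)** The indices $\alpha,\beta$ and the restriction of $f$ to the current hull are determined by the target's blocks, the original segment and the round number. They depend neither on $A$ nor on the oracle.

Initially, $f$ is the identity.

Let $I_0$ be the smallest dyadic interval containing $f(K)$, and let $I_0\subset I_1\subset\cdots$ be all the dyadic intervals containing it. Let $V_t$ be the set of characters of the current hull that $f$ maps into $I_t$. The sets $V_t$ are nested intervals containing $K$, and they eventually equal the hull. By monotonicity, $V_t$ extends $V_{t-1}$ on at most one side.

*Case 1: $V_0$ contains $G_{\beta-2}$ or $G_{\alpha+2}$.* By symmetry, assume that it contains $G_{\beta-2}$. The learner pulls right four times. The last two pulls return $z\in G_{\beta-2}$ and $z'\in G_{\beta-3}$. It defines

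$$f'(y)=h(f(y),f(z))\ \text{ for } y\le z,\qquad f'(y)=0\ \text{ for } y>z.$$

By (2), $f'$ is non-increasing. The values $f(\min K)$ and $f(\max K)$ lie in different halves of $I_0$. The value $f(z)$ lies in the same half as $f(\max K)$. Therefore

$$f'(\min K)>f'(\max K)\ge f'(z').$$

In particular, $f'$ satisfies (I1).

The learner probes the least $y^*\in D$ with $f'(y^*)\le f'(z')$. We have $y^*>\min K$. So either the segment splits, or $y^*\ge\min G_{\beta-4}$. In the latter case, the learner pulls right once more and replaces $f$ by $f'$.

To check (I2), let $p=\min G_{\beta-2}$, and let $y$ lie in the new hull. Since $y<y^*$ and $z'<p$, we have $f'(y)>f'(z')\ge f'(p)$. By (2),

$$f'(y)=\max\bigl(h(f(y),f(p)),\,f'(p)\bigr).$$

Hence $f'(y)=h(f(y),f(p))$. This value depends only on the blocks and on the restriction of $f$ to the old hull, which proves (I2).

*Case 2: $V_0$ contains neither $G_{\beta-2}$ nor $G_{\alpha+2}$.* Then $V_0$ is disjoint from $G_{\alpha+1}$ and $G_{\beta-1}$. Let $t\ge1$ be least such that $V_t$ contains one of these two blocks. Since $V_t$ extends $V_{t-1}$ on one side only, it contains exactly one of them. By symmetry, assume that it contains $G_{\alpha+1}$. Then $\max V_t<\max G_{\beta-1}$.

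The learner pulls left until it has obtained $z\in G_{\alpha+1}$ and $z'\in G_{g+1}$. We have $z'\in K$ and $z\in V_t\setminus V_0$. So the smallest dyadic interval containing $f(z)$ and $f(z')$ is $I_{t'}$ for some $1\le t'\le t$. The learner probes the largest character that $f$ maps into this interval. Since $V_{t'}$ ends before the end of the hull, that character is $\max V_{t'}$, and

$$\max G_{g+2}<\max K\le\max V_{t'}<\min G_\beta.$$

It is therefore interior to the remaining segment $G_{g+2},\dots,G_\beta$, which splits.

*Choosing the case.* The learner must know which case applies, and on which side. We prefer the right side when Case 1 applies on both. By (I2), this choice among four options is determined by the target's blocks, the original segment and the round number. We encode it by a hint lying in $B_1$, $B_2$, $B_3$ or $B_4$.

There are at most $k^2$ possible segments. If any is long, then $R\le k$ and $s\ge4$. So $k^3$ hints suffice. Unused hints, and hints for partitions of any other form, are arbitrary.

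*Finishing.* Suppose that all $R$ rounds pass without a split. If the values of $f$ are below $2\,\mathrm{tw}(i+1)$ for some $i\ge1$, then those of $f'$ are at most $\mathrm{tw}(i)+1<2\,\mathrm{tw}(i)$. Initially, the values are below $\mathrm{tw}(\log^*N)$. Let $\mu=\log^*M\ge4$. Since $R\ge\log^*N-\mu+2$, the final values are below $2\,\mathrm{tw}(\mu-2)<2\log M$.

The learner probes every $y$ with $f(y)\ne f(y-1)$. By monotonicity, there are fewer than $2\log M$ of them. By (I1), one lies in $K$. It is interior, because at least one block remains on each side of $K$.

Each round uses at most one probe. The lost blocks are among the $2g$ blocks outside $K$, one further block pulled in Case 2, and one block lost in the split. ∎

#### Counting the queries

A hypothesis is constant on each hull, so it is wrong while some segment has two or more blocks. When the learner finishes, every long segment has therefore split. The segments form a binary tree. Let $\sigma$ be the number of its leaves, which are the short segments. Its $\sigma-1$ inner nodes are the long segments.

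Each odd-numbered block is lost in a long segment or belongs to a short one. Hence

$$s/2\le(2\sigma-1)(2g+2),\qquad\text{so}\qquad\sigma\ge\frac{s}{8g+8}=\frac{s}{40\Delta+96}\ge\frac{s}{136\Delta}.$$

The $\sigma$ blocks protected at the end contain no known character, so their essential characters were never returned. The number of counterexamples is at most

$$s-\left\lceil\frac{s}{136\Delta}\right\rceil\le k-\left\lceil\frac{k}{136\Delta}\right\rceil.$$

The learner uses $(k^3+k)(k+2)$ output queries for hints and at most $k$ for counterexamples. There are at most $k$ long segments, and $R\le k$ if there are any, so it makes at most $k(k+2\log M)$ probes. The total is at most $3k^4+2k\log M$. This is at most $M$ when $M\ge8k^4$. ∎

### A.5 Proof of Proposition 11

For part 2, follow the proof of Lemma 4 with $j=2$. Lemma 12 is then the pigeonhole principle, so $N-k>(2k)^\ell$ suffices. This holds if $\log\log N\ge c_3(M+k)\log k$ for large enough $c_3$. The oracle obtains $k-\lceil k/2\rceil=\lfloor k/2\rfloor$ counterexamples.

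For part 1, we may again assume $N>M$. Let $F=\lceil e^kk\ln N\rceil$ and $b=k+2+\lceil\log F\rceil$. For large enough $c_3$, we have $b(k+2)\le M$. Let $D$ have $N-b(k+2)$ elements.

We use a perfect hash family [12]. A random map $D\to[k]$ is injective on a given set of at most $k$ characters with probability at least $e^{-k}$. Since $N^k(1-e^{-k})^F<1$, there are maps $\eta_1,\dots,\eta_F\colon D\to[k]$ such that each such set is mapped injectively by one of them. Order $D$ linearly, and append the identity map as $\eta_{F+1}$.

Given a sample on $D$, take the first $\eta_i$ under which sample characters with equal values have equal labels. Define $P_0$ by giving each sampled fibre of $\eta_i$ its label, and giving all other fibres the label of the sampled fibre of least value. Adding correctly labelled characters changes neither the selected map nor this default label. So $P_0$ is a partitioning function.

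Apply Lemma 14. For each target in question, there is a least $i\le F$ such that all its blocks in $D$ are unions of fibres of $\eta_i$. We use the following hints:

- two characters $y_0,y_1$ from different blocks, or two equal characters if there is only one block;
- the $\lceil\log F\rceil$ bits of $i-1$, written using $y_0$ and $y_1$;
- one character from each of the $k$ fibres of $\eta_i$, chosen arbitrarily for an empty fibre.

The outputs on these hints determine the target on $D$. After querying the $b(k+2)$ new characters, the learner therefore submits a correct hypothesis. ∎
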